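# The Ledermann Bound Gives the Sharp Epoch Threshold for Computing a Strongly Log-Concave Posterior Expectation from Likelihood Values

Claude

*Autonomous unpublished manuscript*

## Abstract

For subsampling Metropolis–Hastings (MH) with idealized Taylor control variates, Liu obtained a mean squared error (MSE) of $O(n^{-1}E^{-1/2})$ from $n$ observations and $E$ epochs. We determine how many epochs any method needs to improve on the order $n^{-1}$. The parameter lies in a cube of fixed dimension $d$. The log-likelihood terms have three bounded derivatives and a strongly concave sum with an interior mode, and they are accessed only through exact function values. For a worst-case bounded test function given in advance and a fixed $E$, the minimax MSE over all adaptive randomized algorithms has order $1$ if $E<d+1$, order $n^{-1}$ if $d+1<E<E^\star$, and order $n^{-2}$ if $E>E^\star$, where
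$$E^\star=d+1+\Big\lceil \tfrac12\big(2d+3-\sqrt{8d+9}\big)\Big\rceil=2d-\sqrt{2d}+O(1).$$
The ceiling is the Ledermann bound of factor analysis for $d+1$ variables. In contrast, at least $(d+1)(d+2)/2$ epochs are needed to beat $n^{-1}$ if the evaluations ignore the test function, as in ordinary posterior sampling, or if no observation is revisited.

**Keywords:** subsampling; control variates; minimax lower bound; adaptivity; Ledermann bound

**MSC:** 62F15; 65C05; 65Y20

## 1. Introduction

The cost of Bayesian computation on a large dataset is commonly measured in epochs, where one epoch is $n$ evaluations of individual log-likelihood terms. Subsampling algorithms take many steps per epoch, and Taylor control variates make those steps accurate [1–3]. Liu [4] optimized the resulting bias–variance trade-off for an approximate MH algorithm. With bounded third derivatives and an ideally updated expansion point, Theorem 3 of [4] bounds the MSE for a bounded test function by $O(n^{-1}E^{-1/2})$. The construction of the control variates is not charged to the budget. From function values, a single quadratic expansion of every term costs $(d+1)(d+2)/2$ epochs. This raises the question of how many epochs are necessary to reach the order $n^{-1}$, and how many to improve on it.

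Two lines of work supply lower bounds. The first concerns Markov chains. Johndrow, Pillai and Smith [5] proved cost bounds that are nearly linear in $n$ for broad classes of subsampling chains, and Zhang, Cooper and De Sa [6] bounded the batch size of stateless exact minibatch MH. The second concerns numerical integration. Bakhvalov found the optimal randomized rate for one smooth integrand [7,8], and Holzmüller and Bach [9] studied sampling and normalizing constants for one smooth log-density. Heinrich [10] showed that adaptivity can improve randomized rates for mean computation in mixed-norm spaces. These results concern orders of cost, and they do not locate a critical number of epochs.

Here we locate that number in every dimension, for smooth terms with a strongly concave sum and exact function-value queries. After $d+1$ epochs have produced the gradient, a given posterior expectation depends, to first order, on just one linear functional of the Hessian. That functional is unknown until the first $d+1$ evaluation points of most terms have been chosen. Completing those points to a formula for it amounts to writing a symmetric matrix as a diagonal matrix plus a matrix of low rank. This is the problem of factor analysis, and the parameter count is Ledermann's [11–13].

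The count alone proves neither side of the threshold. For the upper bound, we construct a nearly flat set of initial points from which every functional can be approximated using real additional points. For the lower bound, we show that any adaptive, nonlinear algorithm with MSE $o(n^{-1})$ must implicitly find such formulas for a positive fraction of the terms. The supporting tools are classical: expansion about a Laplace approximation [14], gradient methods with growing batches [15], Hájek's projection [16], and Bakhvalov's random bumps [7].

Section 2 gives the model, the algorithm and the threshold. Section 3 treats several test functions and compares the optimal method with sampling algorithms. Section 4 concludes, and Appendix A contains the proofs.

## 2. Asymptotic Optimization of the Epoch Budget

### 2.1. The Query Model

Let $\Theta=(-2,2)^d$ carry the uniform prior. Write $\ell_i(\theta)=\log p(x_i\mid\theta)$, $\ell=\sum_{i=1}^n\ell_i$ and $\pi\propto e^{\ell}$. Norms and inner products are Euclidean for vectors and Frobenius for matrices.

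**Assumption 1.** *Each $\ell_i$ belongs to $C^3(\Theta)$, and its partial derivatives of orders one to three are bounded in absolute value by a known constant $L\ge3$.*

**Assumption 2.** *We have $\nabla^2\ell\preceq-(n/2)I$ on $\Theta$, and $\nabla\ell(\theta^*)=0$ for some $\theta^*\in[-1,1]^d$.*

Assumption 1 is a uniform version of Assumptions 2 and 7 of [4]. Assumption 2 takes the place of the ergodicity and large-sample conditions used there.

A *query* $(i,\theta)$ returns the exact value $\ell_i(\theta)$. An algorithm with $E$ epochs makes at most $nE$ queries, where $E>0$ need not be an integer. It may be adaptive and randomized. It has no other access to the data, and all other computation is free. For $q$ test functions given in advance, define
$$\mathrm{MSE}^\star_q(n,E)=\sup_{\|f_1\|_\infty,\dots,\|f_q\|_\infty\le1}\ \inf_{\text{algorithms}}\ \sup_{\ell_1,\dots,\ell_n}\ \sum_{j=1}^q\mathbb E\big(\widehat\pi_j-\pi(f_j)\big)^2 ,$$
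where $\widehat\pi_j$ are the outputs and the last supremum is subject to Assumptions 1 and 2. As in [4], the test functions are restricted only through their supremum norm, so they may depend on $n$.

Throughout, $d,L,q,E$ are fixed and $n\to\infty$. Positive constants $c,C$ may depend on the fixed quantities. Put
$$N=\tfrac12d(d+1),\qquad D=d+1+N=\tfrac12(d+1)(d+2),$$
$$\lambda_d=\min\Big\{k\in\{0,\dots,d\}:\tfrac12(d-k)(d-k+1)\le k\Big\}=\Big\lceil\tfrac12\big(2d+3-\sqrt{8d+9}\big)\Big\rceil,$$
and $E^\star=d+1+\lambda_d$.

By Assumption 1, finite differences give the gradient of one term at a point from $d+1$ queries, and its quadratic Taylor polynomial from $D$ queries, to any prescribed accuracy.

### 2.2. Threshold Analysis

The following lemma recycles the truncation error of a gradient formula as information about the Hessian. The order of its quantifiers is essential.

**Lemma 1.** *For all $M,\varepsilon>0$ there are $d+1$ points of $(-1,1)^d$ and, for every symmetric matrix $A$ with $|A|\le M$, another $\lambda_d$ points of $(-1,1)^d$, with the following property. For every $C^3$ function $\varphi$ on this cube obeying the bounds of Assumption 1, a linear formula in the first $d+1$ values gives $\nabla\varphi(0)$ within $\varepsilon$, and a linear formula in all $E^\star$ values gives $\langle A,\nabla^2\varphi(0)\rangle$ within $\varepsilon$. The formulas do not depend on $\varphi$.*

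Algorithm 1 uses this lemma with $M=16dn$ and $\varepsilon=n^{-2}$. Its subsample size is $m=\lfloor\kappa n\rfloor$ for a small constant $\kappa>0$. Indices are drawn uniformly with replacement.

> **Algorithm 1: Two-Pass Estimation of $\pi(f)$**
>
> 1. Compute an approximate mode $\hat\theta\in[-1,1]^d$ by Lemma A1. Put $z=\sqrt n(\theta-\hat\theta)$, $\omega=(1+|z|)^3$ and $B=\{\theta\in\Theta:\omega\le n^{1/4}\}$.
> 2. Let $\hat H$ be the average Hessian at $\hat\theta$ of $m$ random terms, each computed within $\varepsilon$.
> 3. *First pass.* Evaluate every term at the first $d+1$ points of Lemma 1, translated by $\hat\theta$. Let $\hat g$ be the sum of the resulting gradient estimates.
> 4. Let $\nu$ be the probability measure with density proportional to $\exp\{\hat g\cdot(\theta-\hat\theta)+\frac12z^\top\hat Hz\}\mathbf 1_B$. If $E<E^\star$, return $\nu(f)$.
> 5. *Second pass.* Put $A=\frac12\mathrm{Cov}_\nu(f,zz^\top)$. Evaluate every term at the $\lambda_d$ further translated points. Let $T$ be the average of the estimates of $\langle A,\nabla^2\ell_i(\hat\theta)\rangle$.
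> 6. Let $r_i$ be $\ell_i$ minus its quadratic Taylor polynomial at $\hat\theta$. Draw indices $I_s$ and points $\theta_s\sim\nu$, all independently. Computing each $r_{I_s}(\theta_s)$ within $\varepsilon$, put $U=\frac nm\sum_{s=1}^m\big(f(\theta_s)-\nu(f)\big)r_{I_s}(\theta_s)$.
> 7. Return $\nu(f)+T-\langle A,\hat H\rangle+U$, clipped to $[-1,1]$.

**Theorem 1.** *In the model of Section 2.1, under Assumptions 1 and 2 and for fixed $d$, $L$ and $E$,*
$$\mathrm{MSE}^\star_1(n,E)\asymp\begin{cases}1,&0<E<d+1,\\ n^{-1},&d+1<E<E^\star,\\ n^{-2},&E>E^\star.\end{cases}$$
*Algorithm 1 attains the last two rates. The first two lower bounds hold even when every $\ell_i$ is known to be a concave quadratic.*

**Remark 1.** Once every evaluation is charged, the order $n^{-1}$ of [4] is unattainable below $d+1$ epochs and optimal between $d+1$ and $E^\star$. Beyond $E^\star$ it can be improved by exactly a factor of order $n$. The first regime does not contradict [4], where the Taylor coefficients are free. Since quadratic terms suffice for the lower bound, further smoothness cannot lower $E^\star$.

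### 2.3. Toy Example

For $d=2$ we have $E^\star=4$ and $D=6$. Take the three points $(0,0)$, $(h^2,0)$ and $(2h^2,h^3)$, and let $g,H$ be the gradient and Hessian of $\varphi$ at zero. The affine interpolant at these points has gradient
$$\hat g=(g_1,\ g_2+hH_{11})+O(h^2).$$
A fourth point $hy$ therefore yields
$$h^{-2}\{\varphi(hy)-\varphi(0)-h\hat g\cdot y\}=\tfrac12y^\top Hy-y_2H_{11}+O(h).$$
The choice $y=(0,-2)$ gives twice the Laplacian. More generally, if $A_{22}\det A\ne0$, then $y=-(2A_{22}/\det A)(A_{12},A_{22})$ gives a nonzero multiple of $\langle A,H\rangle$.

## 3. Asymptotic Comparison with Sampling Algorithms

### 3.1. Several Test Functions

The second pass of Algorithm 1 is tailored to $f$. The next result measures the price of serving more test functions.

**Theorem 2.** *In the setting of Theorem 1, fix $q\ge1$ and put*
$$k_q^-=\max\Big\{\lambda_d,\Big\lceil\frac{qN}{d+q}\Big\rceil\Big\},\qquad k_q^+=\min\{q\lambda_d,N\}.$$
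*Then $\mathrm{MSE}_q^\star(n,E)\asymp n^{-1}$ for $d+1<E<d+1+k_q^-$, and $\mathrm{MSE}_q^\star(n,E)\asymp n^{-2}$ for $E>d+1+k_q^+$.*

Since $\lambda_d\le d$, we have $k_q^+(d+q)\le qd^2+qN<3qN$, and so $k_q^+<3k_q^-$. The number of epochs needed to beat $n^{-1}$ is thus of order $d\min\{q,d\}$.

### 3.2. The Role of Adaptivity

Call an algorithm *function-blind* if its queries do not depend on $f$. This class contains exact MH, the algorithms of [4], and any post-processing of their evaluations. Call an algorithm *single-visit* if its queries to each term are consecutive. Such an algorithm may know $f$ and may choose the terms and points adaptively. Every nonadaptive algorithm becomes single-visit when its queries are reordered.

**Theorem 3.** *In the setting of Theorem 1, let $E<D$. The minimax MSE for one test function is at least $c/n$ for all large $n$ within each of the following classes:*

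*(a) function-blind algorithms, with the worst case taken over the terms and $\|f\|_\infty\le1$;*

*(b) single-visit algorithms, with $f$ given in advance.*

*For $E>D$, a function-blind algorithm has MSE $O(n^{-2})$ uniformly over $\|f\|_\infty\le1$.*

Reducing the threshold from about $d^2/2$ to about $2d$ therefore requires both using the test function and revisiting the data.

**Table 1.** Epoch thresholds given by Theorems 1 and 3.

| Dimension $d$ | 1 | 2 | 3 | 10 | 21 | 250 |
|---|---|---|---|---|---|---|
| To reach $n^{-1}$: $d+1$ | 2 | 3 | 4 | 11 | 22 | 251 |
| To beat $n^{-1}$: $E^\star$ | 3 | 4 | 6 | 18 | 38 | 481 |
| To beat $n^{-1}$, function-blind: $D$ | 3 | 6 | 10 | 66 | 253 | 31,626 |

## 4. Conclusions and Future Work

Under Assumptions 1 and 2, the threshold for improving on the order $n^{-1}$ from function values is $d+1$ plus the Ledermann bound. The result concerns query complexity in exact arithmetic. The formulas of Lemma 1 are ill-conditioned, and we make no claim about their floating-point performance. The lower bounds do not apply to methods that use derivative oracles or inspect the form of the likelihood.

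We have not determined the rates at the two critical values $E=d+1$ and $E=E^\star$, or the exact threshold for general $q$. The constants in the first two lower bounds come from compactness arguments and are not explicit.

## Appendix A. Proofs of Main Results

We first prove the upper bounds. We then construct a random quadratic instance, identify what an accurate algorithm must do on it, and show that this is impossible below the threshold.

### Appendix A.1. Upper Bounds

**Proof of Lemma 1.** Put $k=\lambda_d$ and $p=d-k$, so that $p(p+1)/2\le k$. Let $x_1,\dots,x_k$ list the vectors $e_a+e_b$ with $1\le a\le b\le p$, padded with zero vectors. For small $h>0$, the first points are
$$0,\qquad h^2e_a\quad(a\le p),\qquad h^2x_l+h^3e_{p+l}\quad(l\le k).$$
Let $g=\nabla\varphi(0)$ and $H=\nabla^2\varphi(0)$, and let $\hat g$ be the gradient of the affine interpolant at these points. If $x_l=e_a+e_b$, Taylor's theorem gives
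$$h^3\hat g_{p+l}=\varphi(h^2x_l+h^3e_{p+l})-\varphi(h^2e_a)-\varphi(h^2e_b)+\varphi(0)=h^3g_{p+l}+h^4H_{ab}+O(h^5).$$
This includes the case $a=b$. Every other coordinate of $\hat g$ has error $O(h^2)$. Thus
$$\hat g=g+h\Gamma(H)+O(h^2),$$
where $\Gamma(H)_{p+l}=H_{ab}$ when $x_l=e_a+e_b$, and the other coordinates of $\Gamma(H)$ vanish. For fixed $y\in\mathbb R^d$, one further value gives, uniformly in $\varphi$,
$$h^{-2}\{\varphi(hy)-\varphi(0)-h\hat g\cdot y\}=Q_y(H)+O_y(h),\qquad Q_y(H):=\tfrac12y^\top Hy-\Gamma(H)\cdot y.\tag{A1}$$

We claim that the functionals $\sum_{j=1}^kw_jQ_{y_j}$ are dense among the linear functionals of $H$. Split $A$ and $H$ into blocks of sizes $p$ and $k$. By density we may assume that $A_{22}$ is invertible. Write $A_{22}=\sum_j\sigma_jv_jv_j^\top$ with orthonormal $v_j\in\mathbb R^k$, and put $u_j=(A_{12}A_{22}^{-1}v_j,\,v_j)$. With $S=A_{11}-A_{12}A_{22}^{-1}A_{21}$,
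$$\langle A,H\rangle=\langle S,H_{11}\rangle+\sum_j\sigma_ju_j^\top Hu_j.$$
The first $p$ coordinates of $\Gamma(H)$ vanish, and the last $k$ contain every entry of the block $H_{11}$. Since the $v_j$ form a basis, there are numbers $\beta_j$ such that $\langle S,H_{11}\rangle=\sum_j\beta_j\Gamma(H)\cdot u_j$ for all $H$. After an arbitrarily small change of the functional, all $\beta_j$ are nonzero. Taking
$$y_j=-2\sigma_ju_j/\beta_j,\qquad w_j=\beta_j^2/(2\sigma_j)$$
gives $w_jQ_{y_j}(H)=\sigma_ju_j^\top Hu_j+\beta_j\Gamma(H)\cdot u_j$. This proves the claim.

By compactness, finitely many such functionals approximate all $\langle A,\cdot\rangle$ with $|A|\le M$ within $\varepsilon/2$ on $\{|H|\le dL\}$. Choose one $h$ small enough for this finite collection: all points lie in the cube, each weighted sum of errors from (A1) is at most $\varepsilon/2$, and $|\hat g-g|\le\varepsilon$. This $h$ does not depend on $A$. □

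**Lemma A1.** *With at most $C(m+\log n)$ queries, where $C$ does not depend on $\kappa$, one can find $\hat\theta\in[-1,1]^d$ such that $\mathbb E|\hat\theta-\theta^*|^r\le C_{r,\kappa}n^{-r/2}$ for every $r\ge2$.*

**Proof.** Put $\gamma=1/(dL)$ and $\rho=1-\gamma/2$. The map $\theta\mapsto\theta+\gamma\nabla\ell(\theta)/n$, followed by projection onto $[-1,1]^d$, is a $\rho$-contraction fixing $\theta^*$. Start at zero and iterate it $J=\lceil\log n/\log(1/\rho)\rceil$ times. At step $t$, replace $\nabla\ell/n$ by the average of $b_t=\lceil m\rho^{J-t}\rceil$ random gradients, each computed within $n^{-2}$. The cost is at most $(d+1)\{J+m/(1-\rho)\}$.

By the inequalities of Hoeffding and Minkowski, the $L^r$ errors satisfy $\epsilon_t\le\rho\epsilon_{t-1}+C_rb_t^{-1/2}$. Hence
$$\epsilon_J\le\sqrt d\,\rho^J+C_rm^{-1/2}\sum_{t\le J}\rho^{(J-t)/2}=O(n^{-1/2}).\qquad\square$$

**Proof of the upper bounds in Theorems 1–3.** For $E<d+1$, return zero. Otherwise use Algorithm 1. Apart from its two passes, it makes at most $C(m+\log n)$ queries, so it meets the budget when $\kappa$ is small. Also $|A|\le\sup_\Theta|z|^2\le16dn$, so Lemma 1 applies.

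The assumptions give
$$-Cn|\theta-\theta^*|^2\le\ell(\theta)-\ell(\theta^*)\le-n|\theta-\theta^*|^2/4.$$
All posterior moments of $\sqrt n|\theta-\theta^*|$ are therefore bounded, and Lemma A1 gives $\mathbb E\,\pi(\omega^r)\le C_r$. Let $\pi_B$ be $\pi$ conditioned on $B$. Then
$$\mathbb E|\pi(f)-\pi_B(f)|^2\le4\,\mathbb E\,\pi(B^c)\le4n^{-2}\,\mathbb E\,\pi(\omega^8)\le Cn^{-2}.$$

Put $\bar H=\nabla^2\ell(\hat\theta)/n$ and $\zeta=1+\sqrt n|\hat H-\bar H|$. All moments of $\zeta$ are bounded, so $\mathbb P(\zeta>n^{1/4})\le Cn^{-2}$. The output is bounded, so we may work on the event $\zeta\le n^{1/4}$.

We have $\pi_B=e^R\nu/\nu(e^R)$, where
$$R=\ell(\theta)-\ell(\hat\theta)-\hat g\cdot(\theta-\hat\theta)-\tfrac12z^\top\hat Hz=\tfrac12z^\top(\bar H-\hat H)z+\sum_ir_i+O(n^{-1}).$$
Since $|r_i|\le Cn^{-3/2}\omega$, it follows that $|R|\le Cn^{-1/2}\zeta\omega\le C$ on $B$. Consequently $\nu(\omega^2)\le C\pi_B(\omega^2)\le C\pi(\omega^2)$, where the last step uses that $B$ is a sublevel set of $\omega$. Thus
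$$\nu(R^2)\le Cn^{-1}\zeta^2\pi(\omega^2).$$
Expanding $e^R$ in the identity $\pi_B(f)-\nu(f)=\mathrm{Cov}_\nu(f,e^R)/\nu(e^R)$ gives
$$|\pi_B(f)-\nu(f)|^2\le C\nu(R^2),\qquad|\pi_B(f)-\nu(f)-\mathrm{Cov}_\nu(f,R)|\le C\nu(R^2).$$
The first inequality shows that Step 4 has MSE $O(n^{-1})$. By the second, the rate $O(n^{-2})$ follows once
$$\mathrm{Cov}_\nu(f,R)=\langle A,\bar H-\hat H\rangle+\mathrm{Cov}_\nu\Big(f,\sum_ir_i\Big)+O(n^{-1})$$
is estimated with MSE $O(n^{-2})$. Lemma 1 gives $|T-\langle A,\bar H\rangle|\le n^{-2}$. Given Steps 1–5, the mean of $U$ is $\mathrm{Cov}_\nu(f,\sum_ir_i)+O(n^{-1})$, and its variance is at most $C\nu(\omega^2)/(nm)$. This proves the rate.

For $q$ functions, repeat Steps 5–7 for each function, so that the passes cost $d+1+q\lambda_d$ epochs. If $E>D$, one may instead replace both passes by computing every quadratic Taylor polynomial accurately enough. No query then depends on $f$. □

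### Appendix A.2. A Random Quadratic Instance

Let $W=\mathbb R^d\times\mathrm{Sym}_d$ and $\Phi(\theta)=(1,\theta,\theta\theta^\top)\in\mathbb R\times W$. The latter space has dimension $D$. Take
$$\ell_i(\theta)=-\tfrac12|\theta|^2+\langle a_i,\Phi(\theta)\rangle,$$
where the $a_i=(c_i,g_i,H_i)$ are independent and uniform on the centered ball of radius $\eta\le1/4$. Assumptions 1 and 2 hold when $\eta$ is small. Put
$$\mu=n^{-1/2}\sum_ig_i,\qquad K=n^{-1}\sum_iH_i.$$
Both $\mu$ and $\sqrt nK$ have bounded moments of every order, and $\mathbb E|\mu|^2\le\eta^2$.

It suffices to bound the Bayes risk for this instance. Fixing the random seed, we may assume that the algorithm is deterministic.

Let $\mathcal T$ be the transcript at a stopping time. Let $S_i$ be the orthogonal complement of the vectors $\Phi(\theta)$ at which term $i$ has been queried. Given $\mathcal T$, the $a_i$ are independent, and $a_i=\bar a_i+\xi_i$. Here $\bar a_i$ is the known projection of $a_i$ onto $S_i^\perp$, and $\xi_i$ is uniform on the centered ball of $S_i$ with squared radius $\eta^2-|\bar a_i|^2$. This follows by induction on the queries: each answer is a linear functional, determined by the past, of a single $a_i$, and it restricts a uniform law on a ball to a section. In particular, if $P_{S_i}$ denotes orthogonal projection,
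$$\mathrm{Cov}(\xi_i\mid\mathcal T)=\frac{\eta^2-|\bar a_i|^2}{\dim S_i+2}P_{S_i}\succeq\frac{\eta^2-|a_i|^2}{D+2}P_{S_i}.\tag{A2}$$
Write $g(\xi_i)$ and $H(\xi_i)$ for the vector and matrix components of $\xi_i$. Call a term *open* while it has received at most $d$ queries.

**Lemma A2.** *For every $\beta>0$ there is $c>0$ such that, outside an event of probability $o(1)$, we have $\operatorname{tr}\mathrm{Cov}(\mu\mid\mathcal T)\ge c$ whenever at least $\beta n$ terms are open.*

**Proof.** For an open term, some nonzero affine function vanishes at all its query points. It can be chosen to have a zero in $\Theta$. Hence $S_i$ contains a unit vector whose $g$-component has squared norm at least $1/(1+4d)$. By the law of large numbers, there is $u>0$ such that, with probability $1-o(1)$, at most $\beta n/2$ indices satisfy $\eta^2-|a_i|^2<u$. Now apply (A2) to
$$\operatorname{tr}\mathrm{Cov}(\mu\mid\mathcal T)=\frac1n\sum_i\mathbb E\big[|g(\xi_i)|^2\mid\mathcal T\big].\qquad\square$$

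We next choose the test functions. Let $Y$ be a finite subset of the unit ball on which no nonzero polynomial of degree at most two vanishes identically. For $j\le q$, $y\in Y$ and $t\in\{1,2\}$, choose numbers $s_{jyt}\in(0,1)$ that are linearly independent over $\mathbb Q$. Define
$$f_j(\theta)=\phi_j(\sqrt n\,\theta),\qquad\phi_j(z)=\frac1{2|Y|}\sum_{y,t}\exp\Big\{-\frac{s_{jyt}|z-y|^2}{2(1-s_{jyt})}\Big\}\in(0,1].$$
Let $F_j(\mu,K)$ be the mean of $\phi_j(Z)$ when $Z$ has density proportional to $\exp(-|z|^2/2+\mu\cdot z+z^\top Kz)$ on $\mathbb R^d$. The posterior is the law of $Z/\sqrt n$ conditioned on $\Theta$. Before conditioning, its mean has norm at most $2\eta$ and its covariance is at most $2I/n$. Therefore
$$|\pi(f_j)-F_j(\mu,K)|\le Ce^{-cn}.\tag{A3}$$

Derivatives of $F_j$ are joint cumulants of $\phi_j(Z)$ and entries of $(Z,ZZ^\top)$. After centering, these entries have $L^r$ norms $O_r(1+|\mu|)$. Hence, for $|K|\le\eta$,
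$$\text{all derivatives of }F_j\text{ of order at most three are }O\big((1+|\mu|)^3\big).\tag{A4}$$

Put $G_j(\mu)=F_j(\mu,0)$. Gaussian convolution shows that $G_j$ is a linear combination, with positive coefficients, of the functions $e_{jyt}(\mu)=\exp(-s_{jyt}|\mu-y|^2/2)$. Since $s_{jyt}|y|^2<1$, the matrix $\nabla^2G_j(0)$ is negative definite. Gaussian integration by parts gives
$$\Lambda_j(\mu):=(\nabla_\mu F_j,\nabla_KF_j)(\mu,0)=\big(\nabla G_j,\ \nabla^2G_j+\mu\nabla G_j^\top+\nabla G_j\,\mu^\top\big).$$
The map $\Lambda=(\Lambda_1,\dots,\Lambda_q):\mathbb R^d\to W^q$ is bounded, Lipschitz and real analytic.

**Lemma A3.** *If $P$ is a nonzero polynomial on $W^q$, then $P\circ\Lambda$ does not vanish identically on any line.*

**Proof.** We have $\Lambda_j=\sum_{y,t}e_{jyt}v_{jyt}$ with polynomial maps $v_{jyt}:\mathbb R^d\to W$. Up to positive factors and the invertible linear map $(b,M)\mapsto(b,M+\mu b^\top+b\mu^\top)$, the vectors $v_{jyt}(\mu)$ are
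$$\big(y-\mu,\ s_{jyt}(y-\mu)(y-\mu)^\top-I\big).$$
For each $j$ and $\mu$, they span $W$. Indeed, suppose that $(b,M)$ is orthogonal to all of them. Subtracting the equations for $t=1,2$ gives $(y-\mu)^\top M(y-\mu)=0$ on $Y$, so $M=0$. Then $b\cdot(y-\mu)=0$ on $Y$, so $b=0$.

Thus $P\circ\Lambda$ is a nonzero polynomial in the $e_{jyt}$, regarded as formal variables, at every $\mu$. On a line $\mu_0+uv$ with $|v|=1$, it takes the form of a finite sum
$$\sum_\alpha p_\alpha(u)\prod_{j,y,t}e_{jyt}(\mu_0+uv)^{\alpha_{jyt}},$$
with polynomials $p_\alpha$ that are not all zero. The product equals $\exp\{-(\alpha\cdot s)u^2/2+O(u)\}$ as $u\to\infty$. The numbers $\alpha\cdot s$ are distinct, so the nonzero term with the smallest $\alpha\cdot s$ dominates. □

Fix a degree $\Delta\ge1$. Let $\mathcal G$ consist of the functions $G_1-x$ with $x\in[0,1]$, together with the functions $P\circ\Lambda$ where $P$ has degree at most $\Delta$ and a coefficient vector of norm one. This family is compact in the supremum norm. No member vanishes identically on a line, by Lemma A3 and because $G_1$ is positive and tends to zero at infinity.

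**Lemma A4.** *Fix $\beta>0$ and let $\varepsilon_n\to0$. If $\mathcal T$ is the transcript at a stopping time at which at least $\beta n$ terms are open, then*
$$\sup_{G\in\mathcal G}\mathbb P\big(|G(\mu)|\le\varepsilon_n\mid\mathcal T\big)\to0\quad\text{in probability.}$$

**Proof.** Given $\mathcal T$, the vector $\mu$ is its conditional mean plus $n$ independent centered vectors of norm at most $n^{-1/2}$. The conditional mean is tight, and Lemma A2 bounds the trace of the covariance from below.

It therefore suffices to consider a sequence $\mu_n$ of such sums, with bounded means and covariance traces at least $c$, and to show that $\mathbb P(|G_n(\mu_n)|\le\varepsilon_n)\to0$ for arbitrary $G_n\in\mathcal G$. Every subsequence has a further subsequence on which the means and covariances converge and $G_n\to G\in\mathcal G$ uniformly. By the Lindeberg theorem, $\mu_n$ converges along it in law to a Gaussian vector $\mu_\infty$ with nonzero covariance. The portmanteau theorem bounds the limit superior of the probabilities by $\mathbb P(G(\mu_\infty)=0)$.

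The law of $\mu_\infty$ is a mixture of nondegenerate Gaussian laws on lines. On each line, the analytic function $G$ has only isolated zeros. The last probability is therefore zero. □

### Appendix A.3. Accurate Algorithms Contain Difference Formulas

For points $z_0,\dots,z_r\in\mathbb R^d$, define the subspace
$$X(z_0,\dots,z_r)=\Big\{\sum_lw_l(z_l,z_lz_l^\top):\sum_lw_l=0\Big\}\subseteq W.$$
Let $X_i$ be this space for the rescaled query points $\sqrt n\,\theta$ of term $i$ over the whole run, with $X_i=\{0\}$ if there are none. In this subsection $\mathcal T$ is the final transcript. Let $\iota$ be an independent uniform index, and put
$$\Omega=\{\mathbb E[|\mu|^2\mid\mathcal T]\le4\eta^2\}.$$
Markov's inequality gives $\mathbb P(\Omega)\ge3/4$.

**Lemma A5.** *Let $\eta$ be a sufficiently small constant. Suppose that the Bayes risk is $o(n^{-1})$ along a sequence of values of $n$. Along this sequence, in probability,*

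*(a) $\mathbf 1_\Omega\operatorname{tr}\mathrm{Cov}(\mu\mid\mathcal T)\to0$;*

*(b) $\mathbf 1_\Omega\operatorname{dist}(\Lambda_j(\mu),X_\iota)\to0$ for every $j\le q$.*

**Proof.** Fix $j$ and drop it from the notation. By (A3), $n\,\mathbb E\,\mathrm{Var}(F\mid\mathcal T)\to0$. The $\xi_i$ are conditionally independent, so Hájek's projection inequality gives
$$\mathrm{Var}(F\mid\mathcal T)\ge\sum_i\mathrm{Var}\big(\mathbb E[F\mid\mathcal T,\xi_i]\mid\mathcal T\big).\tag{A5}$$

The point $x_i=(\mu,K)-(n^{-1/2}g(\xi_i),n^{-1}H(\xi_i))$ is conditionally independent of $\xi_i$, and its matrix component has norm at most $\eta$. Define
$$(b_i,A_i)=\mathbb E[\nabla F(x_i)\mid\mathcal T],\qquad Q=\mathbb E[\nabla^2G(\mu)\mid\mathcal T],\qquad M=\mathbb E\big[(1+|\mu|)^3(1+\sqrt n|K|)\mid\mathcal T\big].$$
Then $\mathbb EM^2\le C$. Since $|x_i-(\mu,0)|\le Cn^{-1/2}+|K|$, (A4) gives, uniformly in $i$,
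$$(b_i,A_i)=\mathbb E[\Lambda(\mu)\mid\mathcal T]+O(n^{-1/2}M),\qquad\mathbb E[\nabla^2_\mu F(x_i)\mid\mathcal T]=Q+O(n^{-1/2}M).\tag{A6}$$
Taylor expansion about $x_i$ now yields
$$\mathbb E[F\mid\mathcal T,\xi_i]=\mathbb E[F(x_i)\mid\mathcal T]+\frac1n\Big\{\sqrt n\,b_i\cdot g(\xi_i)+\langle A_i,H(\xi_i)\rangle\Big\}+\frac1{2n}g(\xi_i)^\top Qg(\xi_i)+O(n^{-3/2}M).$$

Let $u_i$ be the conditional variance of the expression in braces, and let $v_i$ be that of $g(\xi_i)^\top Qg(\xi_i)$. The first expression is odd in $\xi_i$ and the second is even, so they are conditionally uncorrelated. Using $\mathrm{Var}(V+V')\ge\frac12\mathrm{Var}\,V-\mathrm{Var}\,V'$ in (A5), we obtain
$$n\,\mathrm{Var}(F\mid\mathcal T)\ge\frac1{2n}\sum_i\Big(u_i+\frac{v_i}4\Big)-\frac{CM^2}n.$$
Hence
$$\mathbb Eu_\iota\to0,\qquad\mathbb Ev_\iota\to0.\tag{A7}$$

*Proof of (a).* The third derivatives of $G$ are bounded independently of $\eta$. On $\Omega$ we therefore have $|Q-\nabla^2G(0)|\le C\eta$, and so $Q\preceq-cI$ when $\eta$ is small.

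If $S_i\ne\{0\}$, write $\xi_i=\varrho\,\xi_i'$, where $\xi_i'$ is uniform on the boundary sphere of its ball and $\varrho\in[0,1]$ is the independent relative radius. Since $\dim S_i\le D$, we have $\mathrm{Var}(\varrho^2\mid\mathcal T)\ge c$. Conditioning on $\varrho$ shows that, on $\Omega$,
$$v_i\ge c\big(\mathbb E[g(\xi_i')^\top Qg(\xi_i')\mid\mathcal T]\big)^2\ge c\big(\mathbb E[|g(\xi_i)|^2\mid\mathcal T]\big)^2.$$
The resulting bound is trivial if $S_i=\{0\}$. By the Cauchy–Schwarz inequality, $\operatorname{tr}\mathrm{Cov}(\mu\mid\mathcal T)\le C(n^{-1}\sum_iv_i)^{1/2}$ on $\Omega$. Now (A7) proves (a).

*Proof of (b).* By (A2),
$$u_\iota\ge\frac{\eta^2-|a_\iota|^2}{D+2}\,\big|P_{S_\iota}(0,\sqrt n\,b_\iota,A_\iota)\big|^2.$$
The first factor is almost surely positive, and its law does not depend on $n$. By (A7), the projection tends to zero in probability. Thus there are weights $w_l$ on the query points $\theta_l$ of term $\iota$ such that
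$$\sum_lw_l\Phi(\theta_l)=(0,\sqrt n\,b_\iota,A_\iota)+o_{\mathbb P}(1).$$
Because $\Phi$ is bounded on $\Theta$, we can adjust one weight to make $\sum_lw_l=0$ while keeping the error $o_{\mathbb P}(1)$. If the sum is empty, no adjustment is needed. With $z_l=\sqrt n\,\theta_l$, we get
$$\sum_l\frac{w_l}n(z_l,z_lz_l^\top)=(b_\iota,A_\iota)+o_{\mathbb P}(1).$$
The left side belongs to $X_\iota$. Finally, (a), (A6) and the Lipschitz property of $\Lambda$ give $\mathbf 1_\Omega|(b_\iota,A_\iota)-\Lambda(\mu)|\to0$ in probability. □

The next lemma contains Ledermann's count. It must also cover degenerate initial points, since the optimal algorithm uses nearly degenerate ones.

**Lemma A6.** *Let $k=k_q^--1$. There is $\Delta=\Delta(d,q)$ such that, for all $z_0,\dots,z_d\in\mathbb R^d$, some polynomial on $W^q$ of degree at most $\Delta$ and coefficient norm one vanishes on*
$$\mathcal X(z_0,\dots,z_d):=\bigcup_{y_1,\dots,y_k\in\mathbb R^d}X(z_0,\dots,z_d,y_1,\dots,y_k)^q.$$

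**Proof.** Suppose first that the $z_l$ are affinely independent, and let $V$ be the matrix with columns $(1,z_l)$. Let $\mathcal O(b,A)\in\mathbb R^N$ list the entries above the diagonal of
$$V^{-1}\begin{pmatrix}0&b^\top\\b&A\end{pmatrix}V^{-\top}.$$
The linear map $\mathcal O$ is onto. Indeed, for symmetric $S$, the upper left entry of $VSV^\top$ is the sum of the entries of $S$, which can be made zero by changing one diagonal entry.

For $(b,A)\in X(z_0,\dots,z_d,y_1,\dots,y_k)$, the displayed matrix is a diagonal matrix plus $\sum_{l\le k}w_lu_lu_l^\top$. Here $u_l=V^{-1}(1,y_l)$ has coordinates summing to one. By the definition of $k_q^-$, one of two cases holds.

- *Case $k<\lambda_d$.* The symmetric matrices of order $d+1$ and rank at most $k$ form a set of dimension $(d+1)k-k(k-1)/2$. This is less than $N$, because the difference is $(d-k)(d-k+1)/2-k>0$. Their off-diagonal parts therefore form a set of dimension less than $N$.
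- *Case $k(d+q)<qN$.* The $q$-tuples of off-diagonal parts depend polynomially on $kd$ free coordinates of the $u_l$ and on $kq$ weights. They form a set of dimension less than $qN$.

In either case, the componentwise image of $\mathcal X(z_0,\dots,z_d)$ under $\mathcal O$ lies in a semialgebraic subset of $\mathbb R^{qN}$ that has positive codimension and does not depend on the $z_l$. Some fixed nonzero polynomial vanishes on this subset. Its composition with the surjection $(\mathcal O,\dots,\mathcal O)$ is nonzero and can be normalized.

For affinely dependent points, take a sequence of independent configurations converging to them, and a subsequential limit of the normalized polynomials. Each element of $\mathcal X(z_0,\dots,z_d)$ is the limit of elements formed with the same weights and the same $y_l$. The limit polynomial therefore vanishes on it. □

### Appendix A.4. Lower Bounds

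**Proof of the constant lower bound in Theorem 1.** Let $E<d+1$. At least $(1-E/(d+1))n$ terms are open at the end of the run. We may assume that $\widehat\pi_1\in[0,1]$. By (A3) and (A4), $\pi(f_1)=G_1(\mu)+o_{\mathbb P}(1)$. If the risk tended to zero along a subsequence, there would be $\varepsilon_n\to0$ with $\mathbb P(|G_1(\mu)-\widehat\pi_1|\le\varepsilon_n)\to1$. Since $\widehat\pi_1$ is determined by the transcript, this contradicts Lemma A4. □

**Proof of the $n^{-1}$ lower bounds in Theorems 1 and 2.** Since $k_1^-\ge\lambda_d$, it suffices to treat Theorem 2. Let $E<d+1+k_q^-$, and define $\beta\in(0,1/3)$ by
$$1-3\beta=E/(d+1+k_q^-).$$
At least $3\beta n$ terms receive at most $d+k_q^-$ queries in total. Suppose that the Bayes risk is $o(n^{-1})$ along a subsequence.

Let $\tau$ be the first time at which at most $2\beta n$ terms are open, or the final time if this never happens. Each query closes at most one term, so at least $\beta n$ terms are open at $\tau$ when $n$ is large. By Lemmas A2 and A5(a), the probability that $\Omega$ occurs and at least $\beta n$ terms are open at the end is $o(1)$. Hence, on $\Omega$ and outside an event of probability $o(1)$, at most $2\beta n$ terms are open at $\tau$.

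Call a term *good* if it is not open at $\tau$ and receives at most $d+k_q^-$ queries in total. On the event just described, at least $\beta n$ terms are good. Therefore
$$\mathbb P(\Omega,\ \iota\text{ is good})\ge3\beta/4-o(1).$$
For a good term $\iota$, we have $X_\iota^q\subseteq\mathcal X_\iota$, where $\mathcal X_\iota$ is the set of Lemma A6 for its first $d+1$ rescaled query points. By Lemma A5(b), there are $\varepsilon_n\to0$ such that
$$\mathbb P\big(\iota\text{ is not open at }\tau,\ \operatorname{dist}(\Lambda(\mu),\mathcal X_\iota)\le\varepsilon_n\big)\ge3\beta/4-o(1).\tag{A8}$$

Now condition on $\iota$ and the transcript at $\tau$. If $\iota$ is not open, this fixes $\mathcal X_\iota$, and Lemma A6 supplies a normalized polynomial $P$ vanishing on it. Since $\Lambda$ is bounded, the event in (A8) implies $|P(\Lambda(\mu))|\le C\varepsilon_n$. By Lemma A4, its conditional probability tends to zero in probability. Taking expectations contradicts (A8). □

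**Proof of the lower bounds in Theorem 3.** For (a), take $q>d(N-1)$, so that $k_q^-=N$. A function-blind algorithm estimates $\pi(f_1),\dots,\pi(f_q)$ from one set of queries. By the preceding proof, the sum of its errors is at least $c/n$ when $E<D$. One of the $q$ errors is then at least $c/(qn)$.

For (b), take $q=1$ and repeat the preceding proof with $1-3\beta=E/D$. Now call a term good if it is not open at $\tau$, receives at most $D-1$ queries in total, and receives none after $\tau$. For a single-visit algorithm, the last requirement excludes at most one term that meets the other two.

If $\iota$ is good, then $X_\iota$ equals the space generated by its queries up to $\tau$. That space is determined by $\iota$ and the transcript at $\tau$, and it has dimension at most $D-2<\dim W$. A linear form of norm one vanishes on it. Using this form in place of the polynomial from Lemma A6 gives the same contradiction. □

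**Proof of the $n^{-2}$ lower bounds in Theorems 1 and 2.** We apply Bakhvalov's argument [7] to each term. Choose an integer $J$ with $J^d\ge2E$. Divide $(0,n^{-1/2})^d$ into $J^d$ cubes of side $s=n^{-1/2}/J$, with lower corners $t_j$. Fix a smooth nonzero function $\psi\ge0$ with compact support in $(0,1)^d$, and put
$$\ell_i(\theta)=-\tfrac12|\theta|^2+\eta s^3\sum_j\sigma_{ij}\,\psi\big((\theta-t_j)/s\big),$$
where the $\sigma_{ij}$ are independent uniform signs. For small $\eta$, Assumptions 1 and 2 hold with $\theta^*=0$, and $|\ell(\theta)+n|\theta|^2/2|\le1$.

Take $f=\mathbf 1\{\theta_1>0\}$. Then $\pi(f)=Z_+/(Z_++Z_-)$, where $Z_\pm\asymp n^{-d/2}$ are the integrals of $e^\ell$ over the two half-cubes. Changing one sign from $-1$ to $+1$ leaves $Z_-$ unchanged and increases $Z_+$ by at least $cs^{3+d}$. It therefore increases $\pi(f)$ by at least $cn^{-3/2}$.

Each query depends on at most one sign, which we reveal to the algorithm. At least $nJ^d-nE\ge nE$ signs remain unrevealed, and they are independent and uniform given the enlarged transcript $\mathcal T$. Bessel's inequality gives
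$$\mathrm{Var}(\pi(f)\mid\mathcal T)\ge\sum_{\text{unrevealed }(i,j)}\big(\mathbb E[\pi(f)\sigma_{ij}\mid\mathcal T]\big)^2\ge cn^{-2}.$$
This bounds the Bayes risk from below and completes the proofs of Theorems 1–3. □
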